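# Chernoff-Hoeffding Bounds for Markov Chains with Adaptive Weights: The Feedback Threshold and the Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stationary walk on a finite ergodic Markov chain with spectral expansion at most $\lambda<1$. Let $X=\sum_{i=1}^t f_i(V_i)$, where each $f_i$ has values in $[0,1]$ and stationary mean $\mu$. Spectral Chernoff-Hoeffding bounds require the $f_i$ to be fixed before the walk starts. We allow them to depend on feedback about the walk. The feedback consists of one $q$-ary symbol every $k$ steps, so its rate is $R=(\log q)/k$, and it can be used after a delay of $\Delta$ steps.

We show that there is a sharp threshold $\kappa$ for the rate. It equals $2\log(1/\lambda)$ for general chains and $2\sqrt{1-\lambda^2}\,\operatorname{artanh}\sqrt{1-\lambda^2}$ for reversible chains. If $R\le(1-\varepsilon)\kappa$, $0<\delta\le1$ and $\Delta\ge C_\varepsilon\big(k+\log\frac{2}{\delta\mu}/\log\frac1\lambda\big)$, then
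$$\Pr[|X-\mu t|\ge\delta\mu t]\le 2\exp\big(-\Omega(\varepsilon^2\delta^2(1-\lambda)\mu t)\big),$$
whatever the number of states and the mixing time. If $R\ge\kappa$, no exponential bound holds uniformly over these chains, for any delay $o(t)$.

For delays with $\Delta\to\infty$ and $\Delta=o(t)$, we determine the worst-case large deviation exponent exactly, at every rate. We do the same for $0/1$ weights that are chosen using only the earlier values $f_j(V_j)$. In that model, with a sufficient delay, Chernoff bounds hold for all $\mu$ and $\delta$ exactly when $\lambda<1/\sqrt2$, or $\lambda<0.832\ldots$ for reversible chains.

## 1 Introduction

This paper studies the concentration of a random walk that is weighted by an observer who reacts to what the walk has done.

Let $M$ be an ergodic Markov chain on $[n]$ with stationary distribution $\pi$, and let $V_0,V_1,\dots,V_t$ be a walk on $M$ with $V_0\sim\varphi$. Let $f_i:[n]\to[0,1]$ have stationary mean $\mu$, and put $X=\sum_{i=1}^tf_i(V_i)$. If the $f_i$ are fixed in advance and $M$ has spectral expansion $\lambda$, then for $0<\delta\le1$,
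$$\Pr[|X-\mu t|\ge\delta\mu t]\le O(\|\varphi\|_\pi)\exp\big(-\Omega(\delta^2(1-\lambda)\mu t)\big).\tag{1}$$

Bounds of this type go back to Gillman [8] and Lezaud [16]. Chung, Lam, Liu and Mitzenmacher [2] gave an elementary proof of (1) for irreversible chains and time-dependent weights, building on Healy [10]. They also proved a version with $1-\lambda$ replaced by the inverse of the mixing time. The optimal exponent in terms of $\lambda$ is that of a two-state chain. This was shown by León and Perron [15] and extended in [18, 5]; see [14] for a recent short proof. Other spectral parameters are treated in [19, 12].

For independent samples, the weights need not be fixed in advance. Each $f_i$ may be chosen after looking at all earlier samples, and the Chernoff bound is unchanged. This is what makes the bound usable in online learning and in algorithms that choose their next query from earlier answers.

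For Markov chains, two standard arguments handle adaptivity, and each has a cost. A union bound over the observer's possible transcripts loses a factor exponential in $t$. A martingale argument requires the observer to wait a full mixing time before using what it has seen. On a bounded-degree expander that wait has order $\log n$, although (1) does not depend on $n$.

We determine how much adaptivity the spectral gap alone can support. There are two main results.

First, (1) remains true, with constants depending on the slack $\varepsilon$, whenever the feedback rate is at most $(1-\varepsilon)\kappa$ (Theorem 3.1). The required delay is of the order of one feedback period plus a logarithmic number of relaxation times. The feedback may be computed from the entire past of the walk.

Second, for delays that tend to infinity but are $o(t)$, we find the exact exponent of the worst chain and the worst observer (Theorem 3.2). Below the threshold, it equals the León–Perron exponent on an interval of deviations around the mean, so adaptivity costs nothing there. For larger deviations a second mechanism can take over, in which the observer tracks the walk inside a small moving set. At the threshold the exponential cost of this mechanism vanishes.

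**Related work.** The idea that a short transcript leaves most of the randomness in a state reusable goes back to Impagliazzo and Zuckerman [13]. Hoza and Klivans [11] use it to construct generators for adaptive queries with few possible answers. Transcript counting also appears in adaptive data analysis [4]. In those works one designs a generator or a mechanism, whereas here the chain is given.

The two values of $\kappa$ are known in another role. They are the lower bounds of Avez [1] and of Gouëzel, Mathéus and Maucourant [9] on the entropy of a symmetric random walk on a group with spectral radius $\lambda$. The reversible value also determines the mixing time of Ramanujan graphs [17]. Our threshold is analogous to data-rate theorems in control [20], and our tracking exponent has the form of Gallager's exponent [7]. To our knowledge, neither the threshold nor the exponent for adaptive weights has been determined before.

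## 2 Preliminaries

Logarithms are natural. Measures are row vectors, and $z(f)=\sum_vz(v)f(v)$. The *density* of $z$ is $u=z/\pi$, and
$$\|z\|_p=\Big(\sum_v\pi(v)|u(v)|^p\Big)^{1/p}.$$
For functions, $\|\cdot\|_p$ denotes the $L_p(\pi)$ norm. Thus $\|z\|_1$ is the mass of a nonnegative $z$, and $\|z\|_2$ is the norm $\|z\|_\pi$ in (1). The matrix $M$ contracts all these norms.

Let $\Pi$ be the matrix with all rows equal to $\pi$, and put $z^\perp=z-z\Pi$. The *spectral expansion* is
$$\lambda(M)=\max\{\|zM\|_2:\ z(1)=0,\ \|z\|_2\le1\}.$$
It is also the norm of $M$ acting on the mean-zero functions in $L_2(\pi)$.

Fix $\lambda,\mu\in(0,1)$. The *general class* consists of all finite ergodic chains with $\lambda(M)\le\lambda$. The *reversible class* consists of its reversible members. Each class is closed under products, where the coordinates move independently and simultaneously.

We will use the following truncation. Let $z\ge0$, $p>1$ and $K\ge1$. Let $x$ be the restriction of $z$ to the states where its density is at most $K\|z\|_p$, and let $x'=z-x$. Then
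$$\|x\|_2\le K\|z\|_p,\qquad\|x'\|_1\le K^{1-p}\|z\|_p,\qquad\|x'\|_p\le\|z\|_p.\tag{2}$$

**Definition 2.1 (Strategies).** Let the walk be Markov with respect to a filtration $(\mathcal F_s)$, which may include auxiliary randomness. Fix integers $q\ge2$ and $k,\Delta\ge1$.

A *rate-limited strategy* announces an $\mathcal F_{jk}$-measurable symbol $Y_j$ from an alphabet of size $q$ at each time $jk$, $j\ge1$. The *transcript* at time $s$ is $W_s=(Y_j:jk\le s)$, which is empty for $s<k$. The weight $f_i:[n]\to[0,1]$ is a function of $W_{i-\Delta}$ and satisfies $\pi(f_i)=\mu$ for every transcript. The *rate* is $R=(\log q)/k$ and the *delay* is $\Delta$.

A *bandit strategy* is the special case in which $k=1$, $q=2$, each $f_i$ has values in $\{0,1\}$, and $Y_i=f_i(V_i)$.

**Definition 2.2 (Threshold and tracking exponent).** Define $\sigma>0$ by $\cosh\sigma=1/\lambda$, so that $\tanh\sigma=\sqrt{1-\lambda^2}$. For $0\le\theta\le1/2$, set

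| class | $\rho_\theta$ | $\kappa$ |
|---|---|---|
| general | $\lambda^{2\theta}$ | $2\log(1/\lambda)$ |
| reversible | $\cosh((1-2\theta)\sigma)/\cosh\sigma$ | $2\sigma\tanh\sigma$ |

The *tracking exponent* is
$$\Gamma(R)=\max_{0\le\theta\le1/2}(-\log\rho_\theta-\theta R).$$

The function $\Gamma$ is convex, continuous and nonincreasing. It vanishes exactly when $R\ge\kappa$. For $0\le R\le\kappa$, maximizing over $\theta$ gives
$$\Gamma(R)=\frac{\kappa-R}2\quad\text{(general)},\qquad
\Gamma(R)=\mathrm{KL}\Big(\frac12+\frac R{4\sigma}\,\Big\|\,\frac{1+\tanh\sigma}2\Big)\quad\text{(reversible)},\tag{3}$$
where $\mathrm{KL}$ is the binary relative entropy.

With $x=\tanh\sigma$, the reversible $\kappa$ equals $2\sum_{j\ge1}x^{2j}/(2j-1)$, while $\log(1/\lambda)=\sum_{j\ge1}x^{2j}/(2j)$. Hence in both classes
$$2\log(1/\lambda)\le\kappa\le4\log(1/\lambda).\tag{4}$$

Finally, consider the chain $\lambda I+(1-\lambda)\Pi$ on $\{0,1\}$ with $\pi(1)=\mu$. It belongs to both classes. Let $e^{\Lambda_0(r)}$ be the largest eigenvalue of its transition matrix multiplied by $\operatorname{diag}(1,e^r)$. The fraction of time it spends at $1$ satisfies the large deviation principle with rate function
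$$I_0(x)=\sup_r\,(rx-\Lambda_0(r))$$
[3, Theorem 3.1.2]. This is the León–Perron exponent. It is finite, convex and continuous on $[0,1]$.

## 3 Chernoff-Hoeffding Bounds for Adaptive Weights

Our first theorem is the adaptive form of (1).

**Theorem 3.1.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $M$ belong to either class, let $\kappa$ be the threshold of that class, and let $V_0\sim\varphi$. Let $\delta>0$ and $\delta_1=\min\{\delta,1\}$. Suppose that a rate-limited strategy satisfies*
$$R\le(1-\varepsilon)\kappa,\qquad\Delta\ge C_\varepsilon\Big(k+\frac{\log(2/(\delta_1\mu))}{\log(1/\lambda)}\Big).$$
*Then for every $t$, each of $\Pr[X\ge(1+\delta)\mu t]$ and $\Pr[X\le(1-\delta)\mu t]$ is at most*
$$\|\varphi\|_\pi\exp\big(-\varepsilon^2\delta\delta_1(1-\lambda)\mu t/512\big).$$

The second theorem treats the two kinds of strategy together. For $x\in[0,1]$, put
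$$h(x)=\begin{cases}R&\text{for rate-limited strategies,}\\-x\log x-(1-x)\log(1-x)&\text{for bandit strategies.}\end{cases}$$
This is the feedback rate available while the observed weights average $x$. Define
$$I_1(x)=\Gamma(h(x)),\qquad\Lambda_1(r)=\max_{0\le x\le1}(rx-I_1(x)).$$
Since $h$ is concave, $I_1$ is convex.

**Theorem 3.2.** *Fix $\lambda$, $\mu$, one of the two classes, and $a\in(\mu,1)$. Consider either rate-limited strategies with fixed $q,k$, or bandit strategies. Let $p_t$ be the supremum of $\Pr[X\ge at]$ over all chains in the class, started from stationarity, and all such strategies with delay $\Delta_t$. If $\Delta_t\to\infty$ and $\Delta_t=o(t)$, then*
$$\lim_{t\to\infty}-\frac1t\log p_t=J(a),$$
*where*
$$J(a)=\min\big\{(1-\alpha)I_0(x_0)+\alpha I_1(x_1):\ \alpha,x_0,x_1\in[0,1],\ (1-\alpha)x_0+\alpha x_1\ge a\big\}.$$
*The lower bound $p_t\ge e^{-J(a)t-o(t)}$ requires only $\Delta_t=o(t)$.*

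The corresponding result for the lower tail follows by replacing $f_i$ with $1-f_i$.

The convex envelope of $\min\{I_0,I_1\}$ has conjugate $\max\{\Lambda_0,\Lambda_1\}$, and $J(a)$ is the minimum of this envelope over $[a,1]$. Convex duality therefore gives
$$J(a)=\sup_{r\ge0}\big(ra-\max\{\Lambda_0(r),\Lambda_1(r)\}\big).\tag{5}$$

We discuss some consequences before giving the proofs.

**Optimality of the threshold.** For rate-limited strategies with $R\ge\kappa$, we have $I_1\equiv0$ and hence $J\equiv0$. So the threshold in Theorem 3.1 is exact for every $\lambda$ and in both classes. Exponential concentration already fails at $R=\kappa$.

**The price of adaptivity.** If $R<\kappa$, then $\Lambda_1(0)=-\Gamma(R)<0=\Lambda_0(0)$. By (5), $J=I_0$ on a nontrivial interval to the right of $\mu$.

For rate-limited strategies, the graph of $J$ is the lower convex envelope of the graph of $I_0$ on $[\mu,1]$ and the single point $(1,\Gamma(R))$. If $\Gamma(R)\ge I_0(1)=-\log(\lambda+(1-\lambda)\mu)$, adaptivity leaves the whole exponent unchanged. Otherwise $J$ follows $I_0$ up to some point and is linear afterwards.

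**Bandit feedback.** Bandit strategies have rate $\log2$, so Theorem 3.1 applies when $\kappa>\log2$. This means $\lambda<1/\sqrt2$ in the general class and $\lambda<0.832\ldots$ in the reversible class. For example, in the general class with $\lambda<1/\sqrt2$,
$$e^{\Lambda_1(r)}=\lambda\sqrt{1+e^{2r}}.$$
If $\kappa\le\log2$, then $I_1(1/2)=0$. In that case, however small $\mu$ is, some chain and strategy produce ones at half of the steps with probability $e^{-o(t)}$.

**Dependency on the delay.** A delay is needed even for two states. Take the two-state chain with $\mu=1/2$, announce $V_{jk}$, and let $f_i$ be the indicator of the most recent usable state. Then $\mathrm Ef_i(V_i)\ge(1+\lambda^{\Delta+k})/2$ for $i\ge\Delta+k$. Concentration within a factor $1+\delta$ therefore requires $\Delta+k\ge\log(1/\delta)/\log(1/\lambda)$. We do not determine the exact exponent at a fixed finite delay.

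**Comparison with a union bound.** Applying (1) to each possible transcript multiplies the bound by $e^{Rt}$. The result is useful only if $R=O(\delta^2\mu(1-\lambda))$. The rate permitted by Theorem 3.1 depends on neither $\delta$ nor $\mu$.

**Comparison with mixing time bounds.** Suppose $\Delta$ is at least the $(\delta\mu/2)$-mixing time. Then the mean of $f_i(V_i)$ given $\mathcal F_{i-\Delta}$ is within $\delta\mu/2$ of $\mu$, whatever the rate, and martingale bounds apply to each residue class modulo $\Delta$.

Above the threshold, a delay of this order can be necessary even on familiar graphs. For $\lambda=2\sqrt{d-1}/d$, the reversible threshold is
$$\kappa_d=\frac{d-2}d\log(d-1).$$
Appendix B shows that on every $d$-regular graph, a strategy with rate $R>\kappa_d$ and delay $o(\log n)$ can achieve $X=(1-o(1))t$ for $t\ge\log n$. Consider non-bipartite Ramanujan graphs, or random regular graphs [6], with $d\ge3$ and $q,k,\mu,\delta$ fixed and $(1+\delta)\mu<1$. On these graphs the necessary delay is $O(1)$ for $R<\kappa_d$ and $\Theta(\log n)$ for $R>\kappa_d$.

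We deduce both theorems from three claims. In each claim the walk is stationary.

**Claim 3.3.** *Under the assumptions of Theorem 3.1, let $r=\pm\varepsilon^2\delta_1(1-\lambda)/128$. Then $\mathrm Ee^{r(X-\mu t)}\le e^{|r|\delta_1\mu t/2}$.*

**Claim 3.4.** *Fix a class and a kind of strategy. Let $r\ge0$ and $\Lambda>\max\{\Lambda_0(r),\Lambda_1(r)\}$. There is $C=C(\lambda,\mu,q,k,r,\Lambda)$ such that every chain in the class and every strategy with delay $\Delta$ satisfy $\mathrm Ee^{rX}\le Ce^{(\Lambda+C/\Delta)t}$ for all $t$.*

**Claim 3.5.** *Fix a class, a kind of strategy, $x\in(0,1)$, $\eta>0$ and delays $\Delta_t=o(t)$. For all large $t$, some chain and strategy satisfy $\Pr[X\ge(x-\eta)t]\ge e^{-(I_1(x)+3\eta)t}$.*

The first two claims are proved in Section 3.2 and the third in Appendix A.

*Proof of Theorem 3.1.* For a stationary start, Claim 3.3 and Markov's inequality bound each tail by
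$$e^{-|r|\delta\mu t/2}=\exp\big(-\varepsilon^2\delta\delta_1(1-\lambda)\mu t/256\big).$$
Starting from $\varphi$ reweights the stationary law by $(\varphi/\pi)(V_0)$. By Cauchy–Schwarz, $\Pr_\varphi[B]\le\|\varphi\|_\pi\Pr_\pi[B]^{1/2}$ for every event $B$. ∎

*Proof of Theorem 3.2.* If $\Delta_t\to\infty$, then Claim 3.4, Markov's inequality and (5) give $p_t\le e^{-J(a)t+o(t)}$.

For the lower bound, take $a'\in(a,1)$ and a minimizer $(\alpha,x_0,x_1)$ for $J(a')$. We may move $x_1$ into $(0,1)$ at an arbitrarily small cost, since $I_1$ is continuous.

Form the product of the two-state chain and the chain given by Claim 3.5 for $x_1$ and the horizon $\lfloor\alpha t\rfloor$. Omit the second factor if $\alpha=0$. Follow the strategy of the claim for $\lfloor\alpha t\rfloor$ steps. For the remaining steps, let $f_i$ be the value of the two-state coordinate.

The two coordinates are independent. By the claim and the large deviation principle for the two-state chain, $X\ge(a'-O(\eta))t$ with probability at least $e^{-(J(a')+O(\eta))t}$. Let $\eta\downarrow0$ and then $a'\downarrow a$. The function $J$ is finite and convex, so it is continuous at $a$. ∎

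### 3.1 Spectral Expansion vs. Decay in $L_p$

Feedback concentrates the conditional distribution of the walk, and $M$ spreads it out again. We measure both effects in $L_p$, where from now on
$$p=\frac1{1-\theta},\qquad0<\theta\le\frac12.$$
The freedom to take $p<2$ is what yields the sharp constants for reversible chains.

**Lemma 3.6 (The effect of $M$).** *For every $\rho\in(\rho_\theta,1)$ there is $A=A(\lambda,\theta,\rho)$ such that, for every chain in the class, every $z\ge0$ and every $s\ge0$,*
$$\|zM^s\|_p\le A\big(\rho^s\|z\|_p+\|z\|_1\big).\tag{6}$$
*If $\theta\le1/4$, then (6) holds with $\rho=e^{-\theta(1-2\theta)\kappa}$ and a constant $A$ that depends only on $\theta$.*

The reversible case uses a symmetrization in the spirit of the Stroock–Varopoulos inequality and of [9].

*Proof.* The operator $M^s-\Pi$ has norm at most $2$ on $L_1$ and at most $\lambda^s$ on $L_2$. Riesz–Thorin interpolation gives
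$$\|zM^s\|_p\le2\lambda^{2\theta s}\|z\|_p+\|z\|_1.\tag{7}$$
This proves both assertions for the general class.

Now let $M$ be reversible. If $z$ has density $u$, then $zM$ has density $Mu$.

Put $\beta=1-2\theta$. For $y\ge0$, $\cosh\beta y$ is a concave function of $\cosh y$, because the derivative $\beta\sinh(\beta y)/\sinh y$ is nonincreasing. Taking the tangent at $y=\sigma$ gives
$$\cosh\beta y\le c_1\cosh y+c_2,\qquad c_1\in[0,1],\quad c_2=\cosh\beta\sigma-c_1\cosh\sigma.$$
Setting $y=0$ shows that $c_2\ge0$. Also $c_2\le1/\lambda$ and $c_1+\lambda c_2=\rho_\theta$. Substituting $e^y=(a/b)^{p/2}$, we obtain for all $a,b\ge0$
$$\frac{a^{p-1}b+ab^{p-1}}2\le c_1\frac{a^p+b^p}2+c_2(ab)^{p/2}.$$

Let $g\ge0$ be a function. Apply this inequality to $g(v),g(v')$ and sum against the symmetric weights $\pi(v)M(v,v')$. With inner products in $L_2(\pi)$,
$$\begin{aligned}\langle Mg,g^{p-1}\rangle&\le c_1\|g\|_p^p+c_2\langle Mg^{p/2},g^{p/2}\rangle\\
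&\le\rho_\theta\|g\|_p^p+\lambda^{-1}\pi(g^{p/2})^2\\
&\le\rho_\theta\|g\|_p^p+\lambda^{-1}\|g\|_1\|g\|_p^{p-1}.\end{aligned}\tag{8}$$
The last step uses Jensen's inequality and $p\le2$.

Take $g=\sum_{j=0}^s\rho^{s-j}M^ju$. Then
$$g\ge M^su,\qquad Mg\ge\rho g-\rho^{s+1}u,\qquad\|g\|_1\le\frac{\|u\|_1}{1-\rho}.$$
Insert the second inequality in (8), bound $\langle u,g^{p-1}\rangle$ by Hölder's inequality, and divide by $\|g\|_p^{p-1}$. This gives
$$(\rho-\rho_\theta)\|g\|_p\le\rho^{s+1}\|u\|_p+\frac{\|u\|_1}{\lambda(1-\rho)}.$$
So (6) holds with $A=[\lambda(1-\rho)(\rho-\rho_\theta)]^{-1}$.

It remains to prove the uniform assertion. Concavity of $\tanh$ gives
$$-\log\rho_\theta=\int_{(1-2\theta)\sigma}^\sigma\tanh y\,dy\ge\frac{\tanh\sigma}\sigma\int_{(1-2\theta)\sigma}^\sigma y\,dy=\theta(1-\theta)\kappa.$$
Thus, when $\lambda$ ranges over a compact subset of $(0,1)$, (6) holds with a bounded $A$ and the smaller value $\rho=e^{-\theta(1-3\theta/2)\kappa}$.

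As $\lambda\to0$ we have $\kappa\sim2\log(1/\lambda)$. Hence (7) covers all $\lambda$ below a constant depending on $\theta$.

As $\lambda\to1$ we have $\kappa\sim4\log(1/\lambda)$. Choose $\lambda_1<1$, depending on $\theta$, so that $\kappa(x)\ge(1-\theta/2)\,4\log(1/x)$ for $x\in[\lambda_1^2,1)$. For $\lambda>\lambda_1$, choose $m$ with $\lambda^m\in[\lambda_1^2,\lambda_1]$ and apply the compact case to $M^m$. By (4),
$$(1-3\theta/2)\,\kappa(\lambda^m)\ge(1-2\theta)\,m\,\kappa(\lambda).$$
This proves the assertion when $m$ divides $s$. Since $M$ is a contraction, rounding $s$ down to a multiple of $m$ costs a factor of at most $e^{\theta\kappa m}\le\lambda_1^{-8\theta}$. ∎

### 3.2 Bounding the Moment Generating Function

The proofs in [10, 2] follow one vector through a product of matrices. With adaptive weights there is one vector for each transcript. Let $X_s=\sum_{i=1}^sf_i(V_i)$ and define
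$$z_{s,w}(v)=\mathrm E\big[e^{rX_s};\,W_s=w,\ V_s=v\big],$$
$$Z_s=\sum_w\|z_{s,w}\|_1=\mathrm Ee^{rX_s},\qquad U_s=\sum_w\|z_{s,w}\|_p.$$
For a stationary start, $Z_0=U_0=1$. We bound $Z_s$ and $U_s$ together.

**The effects of feedback and of the weights.** Set
$$\psi=\begin{cases}\max\{r,0\}+\theta R&\text{for rate-limited strategies,}\\ \theta\log(1+e^{r/\theta})&\text{for bandit strategies.}\end{cases}$$
In both cases $\psi=\max_{0\le x\le1}(rx+\theta h(x))$. In particular $\psi\ge r$.

**Lemma 3.7 (The effect of feedback).** *If $A,\rho$ satisfy (6), and $s,\ell$ are multiples of $k$, then*
$$U_{s+\ell}\le Ae^{\psi\ell}\big(\rho^\ell U_s+Z_s\big).$$

*Proof.* Fix a transcript $w$ at time $s$. For each extension $w'$ of $w$ to time $s+\ell$, let
$$x_{w'}(v)=\mathrm E\big[e^{rX_s};\,W_{s+\ell}=w',\ V_{s+\ell}=v\big].$$
The Markov property gives $\sum_{w'}x_{w'}=z_{s,w}M^\ell$. These vectors are nonnegative, so $\sum_{w'}\|x_{w'}\|_p^p\le\|z_{s,w}M^\ell\|_p^p$.

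We have $z_{s+\ell,w'}\le c_{w'}x_{w'}$ coordinatewise for the following constants. For rate-limited strategies, $c_{w'}=e^{\ell\max\{r,0\}}$. For bandit strategies, $c_{w'}=e^{rN}$, where $N$ is the number of new ones in $w'$. In both cases $(\sum_{w'}c_{w'}^{1/\theta})^\theta=e^{\psi\ell}$. Hölder's inequality gives
$$\sum_{w'}\|z_{s+\ell,w'}\|_p\le e^{\psi\ell}\|z_{s,w}M^\ell\|_p.$$
Apply (6) and sum over $w$. ∎

In the next two lemmas, $f_1,f_2,\dots$ are fixed weights of mean $\mu$, and $P_i=\operatorname{diag}(e^{rf_i})$. Both lemmas restate known arguments, which we include for completeness. The first comes from [15, 18, 5] and the second from [10, 2].

**Lemma 3.8.** *For $r\ge0$ and $z\ge0$, we have $\|zMP_1\cdots MP_s\|_1\le e^{\Lambda_0(r)s}\|z\|_2$.*

*Proof.* Let $Q=\lambda I+(1-\lambda)\Pi$ and $B=\Pi+(M-\Pi)/\lambda$. Then $M=Q^{1/2}BQ^{1/2}$. Both $B$ and $Q^{1/2}$ contract $L_2$, and $Q^{1/2}$ preserves mass. It therefore suffices to show that the positive self-adjoint operator $Q^{1/2}P_iQ^{1/2}$ has norm at most $\xi_0=e^{\Lambda_0(r)}$.

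This norm is the Perron eigenvalue $\xi$ of $P_iQ$. A positive right eigenvector $g$ satisfies $(\xi-\lambda e^{rf_i})g=(1-\lambda)\pi(g)e^{rf_i}$. Hence
$$\pi\big(\phi_\xi(f_i)\big)=1,\qquad\text{where }\ \phi_\xi(x)=\frac{(1-\lambda)e^{rx}}{\xi-\lambda e^{rx}}.$$
The same calculation for the two-state chain gives $\xi_0>\lambda e^r$ and $(1-\mu)\phi_{\xi_0}(0)+\mu\phi_{\xi_0}(1)=1$. The function $\phi_{\xi_0}$ is convex on $[0,1]$. If $\xi>\xi_0$, then
$$1=\pi(\phi_\xi(f_i))<\pi(\phi_{\xi_0}(f_i))\le1,$$
a contradiction. ∎

**Lemma 3.9.** *Let $|r|\le(1-\lambda)/4$ and $x\ge0$. Put $x_0=xM$ and $x_j=x_{j-1}P_jM$. For every weight $f$ of mean $\mu$,*
$$\big|x_j(f)-\mu\|x_j\|_1\big|\le\frac{4|r|\mu}{1-\lambda}\|x_j\|_1+\lambda^{j/4}\|x^\perp\|_2.$$

*Proof.* Assume $x\ne0$, and write $a_j=\|x_j\|_1$ and $b_j=\|x_j^\perp\|_2$. Since $|e^{rf_j}-1|\le2|r|f_j$, we have
$$\|(\pi P_j)^\perp\|_2\le\|\pi(P_j-I)\|_2\le2|r|\sqrt\mu.$$
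Therefore
$$b_j\le\lambda\big(e^{|r|}b_{j-1}+2|r|\sqrt\mu\,a_{j-1}\big),\qquad e^{-|r|}\le\frac{a_j}{a_{j-1}}\le e^{|r|}.$$
As $e^{|r|}\le\lambda^{-1/4}$, it follows that $b_j/a_j\le\sqrt\lambda\,b_{j-1}/a_{j-1}+2|r|\sqrt\mu$. Iterate this, and use $a_j\le\lambda^{-j/4}a_0$ and $1-\sqrt\lambda\ge(1-\lambda)/2$, to get
$$b_j\le\lambda^{j/4}b_0+\frac{4|r|\sqrt\mu}{1-\lambda}a_j.$$
Finally, $b_0\le\|x^\perp\|_2$, and Cauchy–Schwarz gives $|x_j(f)-\mu a_j|=|x_j^\perp(f)|\le\sqrt\mu\,b_j$. ∎

**Recursive analysis.** The transcript at time $s$ determines the next $\Delta$ weights, so Lemmas 3.8 and 3.9 apply over that window. Lemma 3.7 controls the vectors at the start of each window.

*Proof of Claim 3.3.* Put $\theta=\varepsilon/4$. Then $R\le(1-4\theta)\kappa$ and $|r|\le\theta^2(1-\lambda)/8$. In particular,
$$2|r|\le\theta^2\kappa,\qquad e^{|r|}\le\lambda^{-\theta/32}.\tag{9}$$
Take $A=A(\theta)$ from the uniform assertion of Lemma 3.6. Let $\ell$ be the least positive multiple of $k$ with $Ae^{-\theta^2\kappa\ell}\le1/2$. Since $\kappa k\ge\log q\ge\log2$, we have $\ell=O_\varepsilon(k)$.

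*Step 1: the ratio $U_s/Z_s$ stays bounded.* Let $s$ be a multiple of $\ell$. Combining Lemma 3.7 with $Z_{s+\ell}\ge e^{-|r|\ell}Z_s$ and (9) gives
$$\frac{U_{s+\ell}}{Z_{s+\ell}}\le Ae^{\theta(1-3\theta)\kappa\ell}\Big(e^{-\theta(1-2\theta)\kappa\ell}\frac{U_s}{Z_s}+1\Big)\le\frac12\Big(\frac{U_s}{Z_s}+e^{\theta\kappa\ell}\Big).$$
By induction and (4),
$$U_s\le e^{\theta\kappa\ell}Z_s\le\lambda^{-4\theta\ell}Z_s.\tag{10}$$

*Step 2: the next weight is nearly unbiased.* Fix $i\ge1$. Let $s$ be the largest multiple of $\ell$ not exceeding $\max\{0,i-\Delta\}$, and put $j=i-s-1$. A transcript $w$ at time $s$ determines $f_{s+1},\dots,f_i$. With these weights, let
$$y_w=z_{s,w}MP_{s+1}M\cdots P_{i-1}M.$$
Then $y_w(v)=\mathrm E[e^{rX_{i-1}};W_s=w,V_i=v]$, so $\sum_w\|y_w\|_1=Z_{i-1}$. We show that
$$\Big|\sum_wy_w(f_i)-\mu Z_{i-1}\Big|\le\Big(\frac{4|r|\mu}{1-\lambda}+\frac{\delta_1\mu}8\Big)Z_{i-1}.\tag{11}$$

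If $s=0$, the only initial vector is $\pi$, and (11) follows directly from Lemma 3.9.

Otherwise $j\ge\Delta-1$. Split $z_{s,w}=x+x'$ as in (2), with $K=\lambda^{-j/8}$. For $x$, the last term in Lemma 3.9 is at most $\lambda^{j/8}\|z_{s,w}\|_p$. The contribution of $x'$ to $|y_w(f_i)-\mu\|y_w\|_1|$ is at most the mass of its image. Since $p-1\ge\theta$, this mass is at most
$$e^{|r|j}K^{1-p}\|z_{s,w}\|_p\le\lambda^{\theta j/16}\|z_{s,w}\|_p.$$
Summing over $w$, the left side of (11) is at most
$$\frac{4|r|\mu}{1-\lambda}Z_{i-1}+2\lambda^{\theta j/16}U_s.$$
By (9), (10) and $Z_s\le e^{|r|j}Z_{i-1}$, the second term is at most $2\lambda^{\theta j/32-4\theta\ell}Z_{i-1}$. If $C_\varepsilon$ is large enough, the assumption on $\Delta$ makes this at most $\delta_1\mu Z_{i-1}/8$. This proves (11).

*Step 3: the growth of $Z_i$.* Convexity gives $e^{rf_i}\le1+(e^r-1)f_i$ for either sign of $r$. Use (11), $e^r-1\le r+r^2$ and $|e^r-1|\le2|r|$ to obtain
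$$\frac{Z_i}{Z_{i-1}}\le1+r\mu+\frac{9r^2\mu}{1-\lambda}+\frac{|r|\delta_1\mu}4\le\exp\Big(r\mu+\frac{|r|\delta_1\mu}2\Big).$$
Multiplying over $i\le t$ proves the claim. ∎

*Proof of Claim 3.4.* The function $rx+\theta h(x)+\log\rho_\theta$ is continuous, concave in $x$ and convex in $\theta$. By the minimax theorem,
$$\inf_{0<\theta\le1/2}(\psi+\log\rho_\theta)=\max_{0\le x\le1}\big(rx-\Gamma(h(x))\big)=\Lambda_1(r).$$
We can therefore fix $\theta\in(0,1/2]$ and $\rho\in(\rho_\theta,1)$ with $e^\psi\rho<e^\Lambda$. Take $A$ from Lemma 3.6, and fix a positive multiple $\ell$ of $k$ such that
$$2A(e^\psi\rho)^\ell\le\tfrac12e^{\Lambda\ell}.\tag{12}$$
Note that $\Lambda>\Lambda_0(r)\ge0$.

*Step 1: Lemma 3.8 extends to $L_p$.* Define $K$ by $K^{1-p}=\rho^\ell$, and put $C_1=\max\{2K,e^{r\ell}\}$. We prove by induction on $j$ that, for all fixed weights and all $z\ge0$,
$$\|zMP_1\cdots MP_j\|_1\le C_1e^{\Lambda j}\|z\|_p.\tag{13}$$

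For $j<\ell$, the left side is at most $e^{r\ell}\|z\|_1$.

For $j\ge\ell$, split $z=x+x'$ as in (2). By Lemma 3.8, $x$ contributes at most $Ke^{\Lambda j}\|z\|_p$. By (6), (2), (12) and $\psi\ge r$,
$$\|x'MP_1\cdots MP_\ell\|_p\le e^{r\ell}\|x'M^\ell\|_p\le2A(e^r\rho)^\ell\|z\|_p\le\tfrac12e^{\Lambda\ell}\|z\|_p.$$
Applying the induction hypothesis to this vector shows that $x'$ contributes at most $\frac12C_1e^{\Lambda j}\|z\|_p$. This proves (13).

*Step 2: one delay window.* We may assume $\Delta\ge\ell$. Otherwise $Z_t\le e^{rt}$ gives the claim with any $C\ge\max\{1,r\ell\}$.

Let $m=\ell\lfloor\Delta/\ell\rfloor$, so that $\Delta/2\le m\le\Delta$. Let $s$ be a multiple of $m$. The transcript $W_s$ determines $f_{s+1},\dots,f_{s+m}$. Applying (13) to each $z_{s,w}$ gives
$$Z_{s+j}\le C_1e^{\Lambda j}U_s\qquad(0\le j\le m).\tag{14}$$
Put $u_j=e^{-\Lambda j}U_{s+j}$. For $j=0,\ell,\dots,m-\ell$, Lemma 3.7 with (12) and (14) gives
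$$u_{j+\ell}\le\tfrac12u_j+Ae^{\psi\ell}C_1u_0.$$
Hence $U_{s+m}\le C_2e^{\Lambda m}U_s$, where $C_2=1+2Ae^{\psi\ell}C_1$ does not depend on $m$.

Iterate this from $U_0=1$, and use (14) on the last incomplete window. The result is $Z_t\le C_1C_2^{2t/\Delta}e^{\Lambda t}$. ∎

### 3.3 Continuous Time Case

Because $C_\varepsilon$ does not depend on $\lambda$, Theorem 3.1 passes to continuous time.

**Corollary 3.10.** *Consider a finite ergodic reversible chain in continuous time, with spectral gap $g$ and initial distribution $\varphi$. A $q$-ary symbol, $q\ge2$, depending on the past is announced every $\tau$ time units. The weight $f_s$ has values in $[0,1]$ and mean $\mu$, is piecewise continuous in $s$, and is determined by the symbols announced by time $s-\Delta$. Suppose that*
$$\log q\le(1-\varepsilon)\,4g\tau,\qquad\Delta\ge2C_{\varepsilon/2}\big(\tau+g^{-1}\log(2/(\delta_1\mu))\big).$$
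*Then*
$$\Pr\Big[\Big|\int_0^tf_s(V_s)\,ds-\mu t\Big|>\delta\mu t\Big]\le2\|\varphi\|_\pi\exp\big(-\varepsilon^2\delta\delta_1g\mu t/2048\big).$$

*Proof.* Sample the chain at mesh $b=\tau/k$. The sampled chain has $\lambda=e^{-gb}$ and $\kappa=(4+o(1))gb$ as $k\to\infty$. For large $k$, Theorem 3.1 applies with slack $\varepsilon/2$ and delay $\lfloor\Delta/b\rfloor$. The Riemann sums converge almost surely to the integral, and $(1-\lambda)\lfloor t/b\rfloor\to gt$. Fatou's lemma completes the proof. ∎

## References

[1] A. Avez. Croissance des groupes de type fini et fonctions harmoniques. In *Théorie ergodique*, Lecture Notes in Math. 532, 1976.

[2] K.-M. Chung, H. Lam, Z. Liu and M. Mitzenmacher. Chernoff-Hoeffding bounds for Markov chains: generalized and simplified. STACS 2012. arXiv:1201.0559.

[3] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

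[4] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS 2015.

[5] J. Fan, B. Jiang and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.* 22, 2021.

[6] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

[7] R. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Trans. Inform. Theory* 11, 1965.

[8] D. Gillman. A Chernoff bound for random walks on expander graphs. *SIAM J. Comput.* 27, 1998.

[9] S. Gouëzel, F. Mathéus and F. Maucourant. Sharp lower bounds for the asymptotic entropy of symmetric random walks. arXiv:1209.3378.

[10] A. Healy. Randomness-efficient sampling within NC¹. *Comput. Complexity* 17, 2008.

[11] W. Hoza and A. Klivans. Preserving randomness for adaptive algorithms. arXiv:1611.00783.

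[12] D. Huang and X. Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.

[13] R. Impagliazzo and D. Zuckerman. How to recycle random bits. FOCS 1989.

[14] O. Kachaiev. A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

[15] C. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* 14, 2004.

[16] P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8, 1998.

[17] E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.* 26, 2016.

[18] B. Miasojedow. Hoeffding's inequalities for geometrically ergodic Markov chains on general state space. *Statist. Probab. Lett.* 87, 2014.

[19] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20, 2015.

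[20] S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Trans. Automat. Control* 49, 2004.

## Appendix A. Construction of Chains That Can Be Tracked

We prove Claim 3.5. The state is a large collection of independent particles, each drifting toward level $0$. One of them starts unusually high. The feedback reveals its name one symbol at a time, quickly enough that the particle remains exceptional among those whose names are still possible.

Write $h=h(x)>0$, $h'=\min\{h,\kappa\}$ and $\Delta=\Delta_t$. Then $\Gamma(h')=\Gamma(h)=I_1(x)$.

**The names.** We choose a set $\mathcal C$ of transcripts of duration $t$ such that

1. $|\mathcal C|=e^{ht+o(t)}$;
2. at most $e^{h(t-s)+o(t)}$ members agree with any given transcript up to time $s$, uniformly in $s\le t$.

For rate-limited strategies, take all transcripts.

For bandit strategies, take the binary strings of length $t$ in which every prefix of length $s$ has $xs\pm t^{2/3}$ ones. Under independent Bernoulli$(x)$ bits, this set has probability $1-o(1)$. The suffix of length $t-s$ of any member has probability $e^{-h(t-s)+O(t^{2/3})}$. Both properties follow.

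**One particle.** Put $b=h'$ in the general class and $b=2\sigma$ in the reversible class. Let
$$\omega=e^{-b},\qquad D=\Big\lceil\frac{(h+2\eta)t}b\Big\rceil,\qquad L=D+t+1,\qquad d_i=\frac{h(t-i)+\eta t}b.$$
We construct a chain $(\xi_i)$ in the class, on the levels $\{0,\dots,L\}$, whose stationary distribution $\nu$ satisfies
$$\nu(j)\ge(1-\omega)\omega^j,\qquad\nu(\{j,\dots,L\})\le\omega^j,\tag{15}$$
and for which
$$\Pr[\xi_i\ge d_i\text{ for all }i\le t\mid\xi_0=D]\ge e^{-\Gamma(h)t-o(t)}.\tag{16}$$

*General class.* Let $\nu(j)=(1-\omega)\omega^j$ for $j<L$, and $\nu(L)=\omega^L$. Define a chain $M_0$ as follows.

- From $0$, it moves to a sample from $\nu$.
- From $0<j<L$, it moves to $j-1$.
- From $L$, it moves to $L-1$ with probability $1-\omega$ and stays otherwise.

Direct substitution shows that $\nu$ is stationary. If $\nu(f)=0$, then $(M_0f)(0)=0$. Using Jensen's inequality at level $L$,
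$$\|M_0f\|_2^2\le\sum_{j=1}^{L-1}\nu(j)f(j-1)^2+\omega^L\big((1-\omega)f(L-1)^2+\omega f(L)^2\big)=\omega\|f\|_2^2.$$

Let $\zeta=\lambda e^{h'/2}$. By (3), $\zeta=e^{-\Gamma(h)}\le1$. The particle moves according to $\zeta M_0+(1-\zeta)\Pi$, which is ergodic and has expansion at most $\zeta\sqrt\omega=\lambda$. Since $t<D<L$, with probability at least $\zeta^t$ we have $\xi_i=D-i\ge d_i$ for all $i\le t$. This gives (16).

*Reversible class.* The particle moves down with probability $p_-=e^\sigma/(2\cosh\sigma)$ and up with probability $p_+=1-p_-$. It stays in place when a move would leave $\{0,\dots,L\}$. This chain is ergodic and reversible with $\nu(j)\propto\omega^j$, which gives (15).

On the differences $f(j+1)-f(j)$, the chain acts as the $L\times L$ tridiagonal matrix with zero diagonal and off-diagonal entries $p_-,p_+$. Its nontrivial eigenvalues therefore have modulus at most $2\sqrt{p_-p_+}=\lambda$.

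Put $v=h'/(2\sigma)\le\tanh\sigma$. Consider the paths with $|\xi_i-(D-vi)|\le t^{2/3}$ for all $i\le t$. For large $t$, they avoid both endpoints and satisfy $\xi_i\ge d_i$. If the downward probability is changed to $(1+v)/2$, these paths have total probability $1-o(1)$. By (3), the likelihood ratio of the original law to the changed law is $e^{-\Gamma(h)t+O(t^{2/3})}$ on each of them. This gives (16).

**The chain and the strategy.** Run one independent particle for each name $w\in\mathcal C$. The product chain belongs to the class.

At step $i$, call particle $w$ *visible* if its name agrees with $W_{i-\Delta}$ and its level is at least $d_i$. Let $B_i$ be the set of states in which some particle is visible. By property 2 and (15), for every transcript,
$$\pi(B_i)\le e^{h(t-i+\Delta)+o(t)}e^{-bd_i}=e^{-\eta t+o(t)}.\tag{17}$$
For large $t$ this is less than $\min\{\mu,1-\mu\}$. Fix an ordering of the names.

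The rate-limited strategy sets $f_i=1$ on $B_i$. Off $B_i$, it gives $f_i$ the constant value that makes the mean $\mu$. At time $jk$ it announces the $j$th symbol in the name of the first visible particle, or a default symbol if none is visible.

The bandit strategy sets $f_i$, on $B_i$, equal to the $i$th bit in the name of the first visible particle. To define $f_i$ off $B_i$, add to the state a uniform variable $S\in[0,1]$ that is resampled independently at every step. Off $B_i$, put $f_i=\mathbf 1\{S\le c\}$, with $c\in[0,1]$ chosen to make the mean $\mu$. Only finitely many values of $c$ occur over all steps and transcripts. We can therefore replace $S$ by its cell in a finite partition of $[0,1]$. The resulting chain is finite and remains in the class.

**The deviation event.** For $w\in\mathcal C$, let $A_w$ be the event that both of the following hold.

- Particle $w$ starts at $D$, and has level at least $d_i$ at every time $i\le t$.
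- For every $0\le i\le t$, all other particles whose names agree with $w$ up to time $i-\Delta$ have level below $d_i$ at time $i$.

The conditions at $i=0$ make the events $A_w$ disjoint. The two conditions concern different particles and are independent. By the calculation in (17), the second fails with probability at most $(t+1)e^{-\eta t+o(t)}$. Hence (15) and (16) give
$$\Pr\Big[\bigcup_wA_w\Big]\ge|\mathcal C|\,(1-\omega)e^{-bD}\,e^{-\Gamma(h)t-o(t)}=e^{-(I_1(x)+2\eta)t-o(t)}.$$

On $A_w$, induction on $i$ shows that the transcript agrees with $w$ and that $w$ is the only visible particle at every step. Thus $X=t$ for the rate-limited strategy, and $X\ge xt-t^{2/3}$ for the bandit strategy. This proves Claim 3.5. ∎

## Appendix B. Tracking a Walk on a Regular Graph

**Proposition B.1.** *Fix $d\ge3$, $\mu\in(0,1)$, and $q,k$ with $R>\kappa_d=\frac{d-2}d\log(d-1)$. Consider simple random walk on any sequence of $d$-regular graphs with $n\to\infty$ vertices. If $\Delta=o(\log n)$ and $t\ge\log n$, there are rate-limited strategies for which $X/t\to1$ in probability.*

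*Proof.* Choose a multiple $m$ of $k$ with $m\ge\max\{\Delta,\sqrt{\log n}\}$ and $m=o(\log n)$. Divide time into phases of length $m$, and group the phases into epochs of length $(1+o(1))\log n$. The strategy restarts in each epoch, so we describe only the first.

The *displacement* of a phase is its path with all backtracking erased. After ordering the edges at each vertex, we can encode a displacement by one choice among $d$ edges, followed by choices among $d-1$ edges. A starting vertex and a code determine an endpoint.

The length of a displacement is distributed as the distance travelled in $m$ steps on the $d$-regular tree. For fixed $\eta>0$, it exceeds $(\frac{d-2}d+\eta)m$ with probability $e^{-\Omega(m)}$. Since $R>\kappa_d$, there is a constant $c>0$ such that, with probability $1-o(1)$, all codes in the epoch belong to a fixed list of size at most $e^{(R-c)m}$.

During phase $j+1$, the strategy announces the code of phase $j$, or a default code if that one is not on the list. It also announces the $j$th least significant digit of $V_0$ in base $\lfloor e^{cm}\rfloor$. Together these fit into the $e^{Rm}$ messages available in a phase.

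At a step $i\ge3m$, the usable transcript contains the first $j=\lfloor(i-\Delta)/m\rfloor-1$ codes and digits, and $i-jm\le3m$. For large $n$, the digits leave at most $1+ne^{-cjm/2}$ candidates for $V_0$. Following the codes from each candidate gives at most that many candidates for $V_{jm}$. Let $B_i$ be the set of vertices within distance $3m$ of these. Then
$$|B_i|\le d^{3m+1}\big(1+ne^{-c(i-3m)/2}\big).$$
This is at most $\mu n$ for all but the first $O(m)$ steps of the epoch.

When $|B_i|\le\mu n$, set $f_i=1$ on $B_i$ and make it constant elsewhere, with mean $\mu$. At all other steps set $f_i\equiv\mu$.

If all codes in the epoch are on the list, then $V_i\in B_i$ throughout. The expected value of $\sum_i(1-f_i(V_i))$ over an epoch is therefore $o(\log n)$. Summing over epochs gives $\mathrm E[t-X]=o(t)$, and Markov's inequality completes the proof. ∎
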